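\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\S{{\mathbb S}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\G{{\mathcal G}}
\def\K{{\mathcal K}}
\def\J{{\mathcal J}}
\def\Err{{\mathcal E}}
\def\ep{\varepsilon}

\begin{document}

\title{The Error in the Euler Characteristic Approximation for Isotropic Gaussian Random Fields on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a smooth, non-degenerate, centered Gaussian random field on a closed $N$-dimensional Riemannian manifold $M$, with covariance a function of the geodesic distance. We find the exact asymptotics, as $u\to\infty$, of the error made when $\P\{\sup_M X\ge u\}$ is replaced by the expected Euler characteristic of the excursion set. We need one condition on the covariance, which holds whenever it is nonincreasing and is not a constant plus a cosine near the origin. The error is asymptotic to the product of a one-dimensional quantity that does not depend on $M$, the power $u^{2N-2}$, and an explicit curvature integral. Consequently, among closed surfaces with the same area, topology and covariance, constant curvature gives the largest excursion probability at high levels. Under a regular variation condition on the fourth derivative of the covariance, we evaluate the one-dimensional factor and extend the result to convex polytopes in Euclidean space.
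\end{abstract}

\section{Introduction}

For a smooth Gaussian random field $X=\{X(p),p\in M\}$ and a compact set $D\subset M$, the excursion probability $\P\{\sup_{p\in D}X(p)\ge u\}$ is commonly approximated by the expected Euler characteristic of the excursion set \cite{AT07,AW09,TTA05}. Cheng \cite{Cheng}, extending work on the sphere \cite{CX}, studied this approximation for fields on a Riemannian manifold that are \emph{isotropic}, meaning that the covariance is a function of the geodesic distance. He showed that it involves only the second derivative of the covariance at zero and the Lipschitz--Killing curvatures of $D$. The error is $o(e^{-\alpha_0u^2-u^2/2})$ for an unspecified $\alpha_0>0$. In particular, two closed surfaces with the same area and topology receive the same approximation, so any difference between their excursion probabilities lies in the error. In this paper we ask how large the error is and how it depends on the manifold.

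Taylor, Takemura and Adler \cite{TTA05} bounded the exponential rate of the error in terms of a critical variance, which they computed for isotropic fields with monotone covariance on convex Euclidean sets. For fields with a finite Karhunen--Lo\`eve expansion there is a bound in terms of the critical radius \cite{TK02}, and \cite{TTA05} mentions a companion evaluation of the error in that case by Laplace's method. For stationary processes on an interval, exact asymptotics are due to Piterbarg \cite{Piterbarg81}; see also \cite{ABW02}. Aza\"is and Wschebor \cite{AW08} found the exact exponential rate for a related approximation of isotropic Euclidean fields, and noted that finer results were known to them only for intervals. We know of no earlier asymptotic equivalent of the error for a field with an infinite expansion in dimension two or more.

Our main result, Theorem \ref{Thm:main}, concerns a closed manifold $M$ of dimension $N\ge2$. We assume the smoothness and non-degeneracy conditions of \cite{Cheng}, together with condition ({\bf H}3) below. The latter holds for every nonincreasing covariance that is not a constant plus a cosine near zero. Normalize the field and the metric so that $X$ and its first derivative along a geodesic have unit variance, and let $\lambda$ be the variance of the second derivative. Then the error is asymptotic to
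\[
\frac12\left(\frac{2u^2}{\pi(\lambda-1)^2}\right)^{N-1}\mu(u)\int_{SM}\det\left(\frac{\lambda I-R_v}{3}\right)^{3/2}d\omega .
\]
Here $SM$ is the unit tangent bundle, $R_v$ is the Jacobi operator, and $\mu(u)$ is the mean number of short excursions below $u$ per unit length of a geodesic. Thus the error is eventually positive, its order depends on $M$ only through $N$, and its constant is a non-polynomial curvature integral. Corollary \ref{Cor:surface} uses this to compare surfaces of equal area and topology.

In Section \ref{Sec:explicit} we evaluate $\mu(u)$ when the second derivative of the field along geodesics satisfies a local condition of Pickands' type \cite{Pickands69}. If the sixth spectral moment is finite, the error is asymptotic to an explicit constant times $u^{2N-7}\exp\{-\lambda u^2/(2\lambda-2)\}$. For rougher fields the power of $u$ can change, and the constant is a functional of the twice integrated Pickands process. Under the same local condition, the formula also holds for convex polytopes in $\R^N$ (Theorem \ref{Thm:polytope}).

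The proof starts by showing that the approximation fails essentially only when a peak splits into several pieces along a ridge. We count the saddle points between the pieces. By isotropy and the Gauss lemma, the field along a geodesic is independent of its gradient across that geodesic. This allows the ridge to be compared with a geodesic by a monotonicity argument, which needs only two derivatives of the field.

\section{Smooth Isotropic Gaussian Random Fields on Closed Manifolds}
\label{Sec:closed}

\subsection{Preliminaries and Assumptions}

Let $(M,g)$ be a connected smooth Riemannian manifold of dimension $N\ge2$ that is closed, that is, compact and without boundary. Write $d_M$ for its geodesic distance. Points of the unit tangent bundle $SM$ are denoted by $\omega=(p,v)$, and $d\omega$ is the product of the volume on $M$ and the surface measure on the unit spheres. Let $\gamma_\omega$ be the geodesic starting at $p$ with velocity $v$. The Jacobi operator $R_v$ is the symmetric operator on $v^\perp\subset T_pM$ for which $\langle R_vw,w\rangle$ is the sectional curvature of the plane spanned by $v$ and a unit vector $w\in v^\perp$.

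The \emph{Fermi coordinates} $(t,y)\in\R\times v^\perp$ of $\omega$ refer to the point $\exp_{\gamma_\omega(t)}(y_t)$, where $y_t$ is the parallel translate of $y$ along $\gamma_\omega$. For small $\delta$, uniformly in $\omega$, they form a chart on
\[
Q_\delta=\{(t,y):|t|\le\delta,\ \|y\|\le\delta\}.
\]
We fix $\delta_0>0$ smaller than half the injectivity radius. The letter $K$ denotes constants that may change from line to line.

Let $X$ be a centered Gaussian field on $M$ with
\begin{equation}\label{Eq:isotropy}
\E\{X(p)X(q)\}=k(d_M(p,q)),\qquad k(0)=1 ,
\end{equation}
and extend $k$ to an even function. In the notation of \cite{Cheng}, $k(t)=\rho(t^2)$. We use the two conditions of that paper.
\begin{itemize}
\item[({\bf H}1).] The paths of $X$ are of class $C^2$. In local coordinates, its second derivatives satisfy $\E(X_{ij}(p)-X_{ij}(q))^2\le K|\log d_M(p,q)|^{-1-\epsilon_0}$ for nearby $p,q$ and some $\epsilon_0>0$.
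\item[({\bf H}2).] At each point, the gradient $\nabla X(p)$ and the Hessian $\nabla^2X(p)$ have a non-degenerate joint distribution.
\end{itemize}
Along a minimizing geodesic, $X$ is a stationary $C^2$ process with covariance $k$. Hence $k$ is of class $C^4$, and $k''(0)<0$ by ({\bf H}2). After multiplying $g$ by a constant, we assume throughout that
\begin{equation}\label{Eq:normal}
k''(0)=-1,\qquad\text{and we put}\quad \lambda=k^{(4)}(0).
\end{equation}
In terms of the original metric, $\lambda=3\rho''(0)/\rho'(0)^2$. Let $k_0(t)=1-(1-\cos\sqrt\lambda\,t)/\lambda$. Our additional condition is the following.
\begin{itemize}
\item[({\bf H}3).] (a) There is no neighborhood of $0$ on which $k=k_0$.

(b) $k(t)<1-2/\lambda$ whenever $\pi/\sqrt\lambda<t\le{\rm diam}(M)$.
\end{itemize}
For nonincreasing $k$, part (a) implies part (b); see Remark \ref{Rem:H3}.

Given $\omega=(p,v)$, we write in its Fermi coordinates
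\[
f(t)=X(t,0),\qquad Y(t)=\partial_yX(t,0)\in v^\perp,\qquad |t|\le\delta_0 .
\]
With respect to $T_pM=\R v\oplus v^\perp$, the Hessian $\nabla^2X(p)$ has diagonal blocks $\eta:=f''(0)$ and $\Gamma:=\partial_y^2X(0,0)$, and off-diagonal block $Y'(0)$. The variance of $f+f''$ is $\lambda-1$. If it vanished, then $k(t)=\cos t=k_0(t)$ near $0$. So $\lambda>1$, and we set
\[
\sigma^2=\lambda-1,\qquad \Lambda=\frac{\lambda}{\lambda-1},\qquad S_v=\frac{\lambda I-R_v}{3}.
\]
Part (ii) of the next lemma is the probabilistic form of identities for isotropic immersions that go back to O'Neill \cite{ONeill}.

\begin{lemma}\label{Lem:cov}
\begin{itemize}
\item[(i)] $\nabla X(p)$ is standard normal and independent of $(X(p),\nabla^2X(p))$, and $\E\{X(p)\nabla^2X(p)\}=-g_p$.
\item[(ii)] $Y'(0)$ has covariance $S_v$, which is positive definite, and $\E\{\eta\Gamma\}=\lambda I-2S_v$.
\item[(iii)] The processes $f$ and $Y$ on $[-\delta_0,\delta_0]$ are independent.
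\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{Eq:normal}, the metric induced by $X$ is $g$. Section 12.2 of \cite{AT07} then gives (i), and also the Gauss equation
\[
\E\{\eta\langle\Gamma w,w\rangle\}-\E\langle Y'(0),w\rangle^2=\langle R_vw,w\rangle,\qquad w\in v^\perp .
\]
By isotropy, $\E\{\nabla^2X(p)(a,a)^2\}=\lambda\|a\|^4$ for all $a\in T_pM$. Taking $a=v+sw$ and comparing coefficients of $s^2$, we get
\[
\E\{\eta\langle\Gamma w,w\rangle\}+2\,\E\langle Y'(0),w\rangle^2=\lambda\|w\|^2 .
\]
These two equations and ({\bf H}2) give (ii).

For $s\ne t$, the vector $\E\{f(s)Y(t)\}$ is the component normal to $\gamma_\omega$ of the gradient of $q\mapsto k(d_M(\gamma_\omega(s),q))$ at $\gamma_\omega(t)$. It vanishes by the Gauss lemma. By continuity it also vanishes for $s=t$, which proves (iii).
\end{proof}

Let $A_u(X,D)=\{p\in D:X(p)\ge u\}$, and let $\chi$ be the Euler characteristic. The quantity we study is
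\[
\Err_D(u)=\E\{\chi(A_u(X,D))\}-\P\Big\{\sup_{p\in D}X(p)\ge u\Big\}.
\]
Its first term is computed in \cite[Theorem 2.1]{Cheng}.

We next define the one-dimensional quantity that will describe $\Err_M(u)$. Let $\G(u,\delta)$ be the set of continuous functions $\psi$ such that $\psi(0)<u$ and, for some $-\delta\le s<0<t\le\delta$,
\[
\psi(s)\ge u,\qquad\psi(t)\ge u,\qquad \psi\ge\psi(0)\ \text{ on }[s,t].
\]
In words, $0$ is a lowest point of a short excursion of $\psi$ below $u$. This set is monotone in the following sense:
\begin{equation}\label{Eq:monotone}
\psi\in\G(u,\delta),\quad \tilde\psi\ge\psi,\quad\tilde\psi(0)=\psi(0)\quad\Longrightarrow\quad\tilde\psi\in\G(u,\delta).
\end{equation}
Write $\E_0$ for expectation given $f'(0)=0$, and define
\begin{equation}\label{Eq:mu}
\mu(u)=(2\pi)^{-1/2}\,\E_0\{\eta^+;\ f\in\G(u,\delta_0)\}.
\end{equation}
By the Kac--Rice formula, this is the mean number of such excursions per unit length. It depends only on $k$ and $\delta_0$, and Lemma \ref{Lem:mu} will show that $\delta_0$ does not affect its asymptotics.

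Given $f'(0)=0$, Gaussian regression yields
\begin{equation}\label{Eq:regression}
f=x\,k+(x+\eta)\,m+\tilde f,\qquad m=(k+k'')/\sigma^2 .
\end{equation}
Here $x=f(0)\sim N(0,1)$, $x+\eta\sim N(0,\sigma^2)$ and the centered process $\tilde f$ are independent. Also $m(0)=m'(0)=0$ and $m''(0)=1$.

\subsection{The Shape of the Field When the Approximation Fails}

We regard $X$ as a Gaussian element of $C^2(M)$, with norm $\|\cdot\|_{C^2}$ and closed unit ball $\mathcal B$. The general facts on Gaussian measures used below can be found in \cite{Bogachev}. The Cameron--Martin ball
\[
\K=\big\{\E\{\zeta X(\cdot)\}:\ \E\zeta^2\le\Lambda\big\}
\]
is compact in $C^2(M)$. For $n\ge1$, let $\Omega_n=(1+n^{-1})\K+n^{-1}\mathcal B$, a closed, convex and symmetric set.

Call a function of $u$ \emph{negligible} if it is $O(e^{-\Lambda'u^2/2})$ for some $\Lambda'>\Lambda$. By the Gaussian isoperimetric inequality,
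\[
\P\{X/u\notin\Omega_n\}\le\exp\{-(1+n^{-1})^2\Lambda u^2/2\}
\]
for large $u$. By Anderson's inequality, the same bound holds after conditioning finitely many continuous linear functionals of $X$ to vanish. If $\E'$ is the expectation under any such conditional law, H\"older's inequality shows that, for fixed $n$ and $j$,
\begin{equation}\label{Eq:negligible}
\E'\big\{(1+\|X\|_{C^2})^j;\ X/u\notin\Omega_n\big\}\quad\text{is negligible, uniformly in the conditioning.}
\end{equation}

For $\omega=(p,v)$, put
\[
\zeta_\omega=\frac{\lambda X(p)+\nabla^2X(p)(v,v)}{\sigma^2},\qquad h_\omega(q)=\E\{\zeta_\omega X(q)\}.
\]
Then $\E\zeta_\omega^2=\Lambda$, so $h_\omega\in\K$. The map $\omega\mapsto h_\omega$ is continuous into $C^2(M)$, because $\zeta_\omega$ is continuous in mean square. By Lemma \ref{Lem:cov},
\begin{equation}\label{Eq:h}
h_\omega(p)=1,\qquad\nabla h_\omega(p)=0,\qquad
\nabla^2h_\omega(p)=\begin{pmatrix}0&0\\0&-2S_v/\sigma^2\end{pmatrix},\qquad \partial_yh_\omega(t,0)=0
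\end{equation}
for $|t|\le\delta_0$.

\begin{lemma}\label{Lem:extremal}
Let $F\in\K$.
\begin{itemize}
\item[(i)] If $\omega=(p,v)$ satisfies $F(p)\ge1$ and $\nabla^2F(p)(v,v)\ge0$, then $F=h_\omega$.
\item[(ii)] Suppose that $\gamma_\omega$ is minimizing on $[0,d]$, where $d>0$, and let $\psi=F\circ\gamma_\omega$. If $\psi(0)\ge1$ and $\psi'(0)\le0$, then $\psi(d)<\psi(0)$.
\end{itemize}
In particular, $h_\omega<1$ on $M\setminus\{p\}$.
\end{lemma}

\begin{proof}
Write $F=\E\{\zeta X(\cdot)\}$ with $\E\zeta^2\le\Lambda$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Eq:CS}
\lambda F(p)+\nabla^2F(p)(v,v)=\sigma^2\,\E\{\zeta\zeta_\omega\}\le\lambda,
\end{equation}
with equality only if $F=h_\omega$. This proves (i).

If $d>\pi/\sqrt\lambda$, then ({\bf H}3)(b) gives $\psi(0)+\psi(d)\le\sqrt{2\Lambda(1+k(d))}<2$, and (ii) follows. Now let $d\le\pi/\sqrt\lambda$ and $w=\psi(0)-\psi$. Then $w(0)=0$ and $w'(0)\ge0$, and $w''+\lambda w\ge0$ by \eqref{Eq:CS}. Hence
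\begin{equation}\label{Eq:Duhamel}
\sqrt\lambda\,w(d)=w'(0)\sin(\sqrt\lambda\,d)+\int_0^d\sin\big(\sqrt\lambda(d-s)\big)\,(w''+\lambda w)(s)\,ds\ge0 .
\end{equation}
Suppose that $w(d)=0$. Then $w''+\lambda w=0$ on $[0,d]$, so $\psi''(0)=0$ and $F=h_\omega$ by (i). It follows that $w'(0)=0$, and therefore $w=0$ on $[0,d]$. Since $h_\omega\circ\gamma_\omega=(\lambda k+k'')/\sigma^2$, this says that $k''+\lambda k=\lambda-1$ on $[0,d]$. Thus $k=k_0$ there, contrary to ({\bf H}3)(a).
\end{proof}

\begin{remark}\label{Rem:H3}
The case $d\le\pi/\sqrt\lambda$ did not use ({\bf H}3)(b). If ${\rm diam}(M)>\pi/\sqrt\lambda$, applying it to $h_\omega$ gives $k''+\lambda k<\lambda-1$ on $(0,\pi/\sqrt\lambda]$. The identity in \eqref{Eq:Duhamel} with $w=k_0-k$ then gives
\[
k(\pi/\sqrt\lambda)<k_0(\pi/\sqrt\lambda)=1-2/\lambda .
\]
So ({\bf H}3)(b) only asks that $k$ never climb back to this level, and it is automatic for nonincreasing $k$. The level is natural: two values with correlation $1-2/\lambda$ both exceed $u$ with probability $e^{-\Lambda u^2/2+o(u^2)}$.
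\end{remark}

We say that $z$ is a \emph{pass} of a function $F$ if $F(z)<1$ and there are two points of $\{F\ge1\}$ that lie in the same connected component of $\{F\ge F(z)\}$, but in different components of $\{F\ge F(z)\}\setminus\{z\}$. A strict local maximum is never a pass.

\begin{lemma}\label{Lem:structure}
Let $\ep>0$. For all sufficiently large $n$, every $F\in\Omega_n$ has the following properties.
\begin{itemize}
\item[(i)] If $F$ has two distinct critical points with values at least $1$, then $\|F-h_\omega\|_{C^2}<\ep$ for some $\omega$.
\item[(ii)] If $\omega=(p,v)$, $p$ is a pass of $F$ and $\nabla^2F(p)(v,v)\ge0$, then $\|F-h_\omega\|_{C^2}<\ep$.
\item[(iii)] If $F\circ\gamma_\omega\in\G(1,\delta_0)$, then $\|F-h_\omega\|_{C^2}<\ep$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that one of the statements fails for $F_n\in\Omega_n$ along a sequence $n\to\infty$. By compactness we may assume that $F_n\to F\in\K$ in $C^2(M)$. In cases (ii) and (iii) we may also assume that the offending $\omega_n=(p_n,v_n)$ converge to $\omega=(p,v)$. In each case we reach a contradiction by showing that $F=h_\omega$.

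(i) We may assume that the two critical points $p_n,q_n$ converge to $p,q$. If $p\ne q$, Lemma \ref{Lem:extremal}(ii) gives both $F(q)<F(p)$ and $F(p)<F(q)$. Hence $p=q$. Along a minimizing geodesic from $p_n$ to $q_n$, the derivative of $F_n$ is nonpositive at the start and nonnegative at the end, so the second derivative is nonnegative somewhere. In the limit, $\nabla^2F(p)(v,v)\ge0$ for some unit vector $v$, and Lemma \ref{Lem:extremal}(i) applies.

(ii) The set $\{F_n\ge1\}$ is disconnected, so it contains two local maxima of $F_n$. By the proof of (i), $F=h_{\omega'}$ for some $\omega'=(p',v')$. Therefore $\{F_n\ge1\}$ lies in a closed ball $B_n$ about $p'$ whose radius tends to zero. We have $F_n(p_n)\ge\min_{B_n}F_n$, since otherwise the connected set $B_n$ would lie in $\{F_n\ge F_n(p_n)\}\setminus\{p_n\}$. Hence $F(p)\ge1$, and Lemma \ref{Lem:extremal}(i) applies.

(iii) The function $\psi=F\circ\gamma_\omega$ satisfies $\psi''(0)\ge0$, and $\psi(s),\psi(t)\ge1$ for some $-\delta_0\le s\le0\le t\le\delta_0$. Suppose that $\psi(0)<1$. At the last point $s'<0$ with $\psi(s')=1$ we have $\psi'(s')\le0$. Lemma \ref{Lem:extremal}(ii) then gives $\psi(t)<1$, which is false. So $\psi(0)\ge1$, and Lemma \ref{Lem:extremal}(i) applies.
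\end{proof}

Functions close to $h_\omega$ have an essentially one-dimensional topology. In the Fermi coordinates of $\omega$, define the \emph{ridge function}
\[
F^*(t)=\max_{\|y\|\le\delta}F(t,y),\qquad|t|\le\delta .
\]
A \emph{gap} of $F^*$ is an interval $(s,t)$ on which $F^*<1$ and for which $F^*(s)=F^*(t)=1$.

\begin{lemma}\label{Lem:ridge}
There is $c>0$ with the following property. For every sufficiently small $\delta$ there is $\ep>0$ such that, whenever $\|F-h_\omega\|_{C^2}<\ep$:
\begin{itemize}
\item[(i)] $\{F\ge1\}\subset Q_{\delta/2}$, and $\partial_y^2F\le-cI$ on $Q_\delta$. Thus $F^*(t)$ is attained at a unique point $r(t)$, which depends continuously on $t$.
\item[(ii)] $\{F\ge1\}$ is homotopy equivalent to $\{F^*\ge1\}$.
\item[(iii)] The passes of $F$ are exactly the points $r(t_0)$ for which $t_0$ minimizes $F^*$ over a gap. They are critical points of $F$.
\end{itemize}
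\end{lemma}

\begin{proof}
By \eqref{Eq:h} and compactness, there is $c>0$ such that $\partial_y^2h_\omega\le-2cI$ on $Q_\delta$ for all $\omega$ and all small $\delta$. By Lemma \ref{Lem:extremal}, we can choose $\ell<1$ and then $\delta'<\delta/2$, independently of $\omega$, such that $h_\omega<\ell$ off the interior of $Q_\delta$ and $h_\omega>\ell$ on $Q_{\delta'}$. Also $h_\omega<1$ off the interior of $Q_{\delta'}$. These strict inequalities hold on compact sets, so $F$ inherits them for small $\ep$. Thus
\begin{equation}\label{Eq:nested}
\{F\ge1\}\subset Q_{\delta'}\subset\{F>\ell\}\subset{\rm int}\,Q_\delta ,
\end{equation}
and (i) follows. Moving each point $(t,y)$ along a segment to $r(t)$ does not decrease $F$, by concavity. This deformation proves (ii).

Let $z$ be a pass, and let $q_1,q_2$ be the two points in its definition, with first coordinates $s\le t$. We have $F(z)>\ell$, since otherwise $Q_{\delta'}$ would connect $q_1$ and $q_2$ in $\{F\ge F(z)\}\setminus\{z\}$. Hence $\{F\ge F(z)\}\subset Q_\delta$. Projecting the component of $q_1$ and $q_2$ to the first coordinate shows that $F^*\ge F(z)$ on $[s,t]$. So $q_1$ and $q_2$ are joined within $\{F\ge F(z)\}$ by the arc $r([s,t])$ and two segments on which $F\ge1$. This path must contain $z$. Therefore $z=r(t_0)$ for some $t_0\in(s,t)$, and $t_0$ minimizes $F^*$ over the gap containing it.

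Conversely, let $t_0$ minimize $F^*$ over a gap $(s,t)$. By \eqref{Eq:nested}, $F^*(t_0)>\ell$. The set $\{F\ge F^*(t_0)\}$ therefore lies in ${\rm int}\,Q_\delta$. It contains $r([s,t])$ and meets the slice at $t_0$ only in $r(t_0)$. Hence $r(t_0)$ is a pass. At this point $\partial_yF=0$ and $\partial_tF=(F^*)'(t_0)=0$.
\end{proof}

\begin{lemma}\label{Lem:mu}
For any $0<\delta\le\delta_0$ and $\ep>0$, replacing the event in \eqref{Eq:mu} by $\{f\in\G(u,\delta),\ x\ge(1-\ep)u\}$ changes $\mu(u)$ by a negligible amount. Moreover, $\log\mu(u)\sim-\Lambda u^2/2$. In particular, every negligible quantity is $o(\mu(u))$.
\end{lemma}

\begin{proof}
The first statement follows from \eqref{Eq:negligible}, Lemma \ref{Lem:structure}(iii) and Lemma \ref{Lem:ridge}(i). On the new event, both $x$ and $x+\eta$ are at least $(1-\ep)u$. Since $1+\sigma^{-2}=\Lambda$, we get $\limsup u^{-2}\log\mu(u)\le-\Lambda/2$.

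For the lower bound, let $u-1\le x<u$ and $\ep u\le\eta\le2\ep u$ in \eqref{Eq:regression}. There is $t_1\in(0,\delta_0)$, independent of $u$, such that $xk''+(x+\eta)m''\ge\ep u/2$ on $[-t_1,t_1]$. With probability tending to one, $|\tilde f''|\le\ep u/4$ on this interval. Then $f$ is convex there and $f(\pm t_1)\ge u-1+\ep ut_1^2/8\ge u$ for large $u$, so $f\in\G(u,\delta_0)$. Thus
\[
\mu(u)\ge K^{-1}\exp\Big\{-\frac{u^2}{2}-\frac{(1+2\ep)^2u^2}{2\sigma^2}\Big\}
\]
for large $u$, and $\ep$ is arbitrary.
\end{proof}

\subsection{Asymptotics of the Error}

Define
\begin{equation}\label{Eq:J}
\J(M)=\frac12\left(\frac{2}{\pi\sigma^4}\right)^{N-1}\int_{SM}\det\left(\frac{\lambda I-R_v}{3}\right)^{3/2}d\omega .
\end{equation}
By Lemma \ref{Lem:cov}(ii), $\J(M)>0$. We can now state the main result.

\begin{theorem}\label{Thm:main}
Let $M$ be a connected closed Riemannian manifold of dimension $N\ge2$. Let $X$ be a centered Gaussian field on $M$ satisfying \eqref{Eq:isotropy}, \eqref{Eq:normal} and $({\bf H}1)$--$({\bf H}3)$. Then, as $u\to\infty$,
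\[
\P\Big\{\sup_{p\in M}X(p)\ge u\Big\}=\E\{\chi(A_u(X,M))\}-\J(M)\,u^{2N-2}\mu(u)\,(1+o(1)).
\]
In particular, $\Err_M(u)>0$ for large $u$, and $\log\Err_M(u)\sim-\Lambda u^2/2$.
\end{theorem}

\begin{proof}
Fix $\delta\le\delta_0$ so small that Lemma \ref{Lem:ridge} applies and $m(t)\ge t^2/4$ for $|t|\le\delta$. Then fix a small $\ep$ as in Lemma \ref{Lem:ridge}, and finally $n$ as in Lemma \ref{Lem:structure}.

\medskip
\emph{Step 1: the error counts passes.}
Almost surely $X$ is a Morse function and $u$ is a regular value \cite[Section 11.3]{AT07}. We claim that the critical values are also almost surely distinct. Take a nonzero $h$ from a countable dense subset of the Cameron--Martin space, and write $X=\xi h+X_1$ with $\xi$ Gaussian and independent of $X_1$. Fix $X_1$. On an open interval of values of $\xi$ for which $X$ is Morse, each critical point $p$ depends differentiably on $\xi$, and its critical value has derivative $h(p)$. So only countably many $\xi$ give a Morse function with a tie between critical points $p,q$ such that $h(p)\ne h(q)$. The functions $h$ separate points, by the last statement of Lemma \ref{Lem:extremal}, and the claim follows.

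Write $A_u=A_u(X,M)$, and let $n_u$ be the number of passes of $X/u$. On the event $\{X/u\in\Omega_n\}$, almost surely
\begin{equation}\label{Eq:count}
\chi(A_u)-{\bf 1}_{\{A_u\ne\emptyset\}}=n_u ,
\end{equation}
and all passes are critical points. Indeed, if $A_u$ contains at most one critical point, then it is empty, or connected with $\chi(A_u)=1$. Both sides then vanish. Otherwise Lemmas \ref{Lem:structure}(i) and \ref{Lem:ridge} apply to $X/u$. The left side of \eqref{Eq:count} is then the number of gaps, and each gap gives exactly one pass because the critical values are distinct.

Off this event, Morse theory bounds the absolute value of the left side of \eqref{Eq:count} by the number of critical points of $X$. Its contribution is negligible, by the Kac--Rice formula and \eqref{Eq:negligible}. Hence
\begin{equation}\label{Eq:step1}
\Err_M(u)=\E\{n_u;\ X/u\in\Omega_n\}+o(\mu(u)).
\end{equation}
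Here and below we use the Kac--Rice formula with weights that depend on the point and on the whole field. For bounded continuous weights this is \cite[Theorem 2]{AW08}. It thus identifies two finite measures on $M\times C^2(M)$, and so holds for all nonnegative measurable weights.

\medskip
\emph{Step 2: the Kac--Rice formula on $SM$.}
We apply the formula twice. First we count the zeros of $\nabla X$. Then, given $\nabla X(p)=0$, we count the local maxima of $v\mapsto\frac12\nabla^2X(p)(v,v)$ on the unit sphere of $T_pM$. By ({\bf H}2) there are almost surely exactly two, the unit eigenvectors of the largest eigenvalue. This function has gradient $Y'(0)$ and Hessian $\Gamma-\eta I$ at $v$.

Let $\E_\omega$ denote expectation given $f'(0)=0$ and $Y(0)=Y'(0)=0$. Using Lemma \ref{Lem:cov}, we obtain
\begin{equation}\label{Eq:KR}
\E\{n_u;\ X/u\in\Omega_n\}=\frac1{2(2\pi)^{N-1/2}}\int_{SM}\frac{\E_\omega\big\{|\eta\det\Gamma|\,\det(\eta I-\Gamma);\ B_\omega\big\}}{\sqrt{\det S_v}}\,d\omega ,
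\end{equation}
where $B_\omega$ is the event that $X/u\in\Omega_n$, $\Gamma<\eta I$, and $p$ is a pass of $X/u$.

At a pass, the largest eigenvalue of the Hessian is nonnegative. So $\eta\ge0$ on $B_\omega$, and Lemma \ref{Lem:structure}(ii) gives $\|X/u-h_\omega\|_{C^2}<\ep$. Conversely, this last inequality makes $\Gamma$ negative definite. Under the conditioning it also gives $r(0)=p$. By Lemma \ref{Lem:ridge}(iii), we therefore have, under the conditioning,
\[
B_\omega=\big\{X/u\in\Omega_n,\ \ \|X/u-h_\omega\|_{C^2}<\ep,\ \ X^*\in\G(u,\delta)\big\},
\]
and $X^*(0)=f(0)$ whenever $\|X/u-h_\omega\|_{C^2}<\ep$. By \eqref{Eq:h}, the numerator in \eqref{Eq:KR} equals
\begin{equation}\label{Eq:numerator}
(1+O(\ep))\,u^{2N-2}\det(2S_v/\sigma^2)^2\ \E_\omega\{\eta^+;B_\omega\},
\end{equation}
uniformly in $\omega$ and $u$. By Lemma \ref{Lem:cov}(iii), $f$ and $Y$ are still independent under $\E_\omega$, and $f$ has the same law as under $\E_0$.

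\medskip
\emph{Step 3: the lower bound.}
Suppose that $X/u\in\Omega_n$ and $f\in\G(u,\delta_0)$. Lemma \ref{Lem:structure}(iii) gives $\|X/u-h_\omega\|_{C^2}<\ep$, and then Lemma \ref{Lem:ridge}(i) gives $f\in\G(u,\delta)$. Since $X^*\ge f$ with equality at $0$, property \eqref{Eq:monotone} shows that $B_\omega$ occurs. By \eqref{Eq:negligible} and Lemma \ref{Lem:mu},
\begin{equation}\label{Eq:lower}
\E_\omega\{\eta^+;B_\omega\}\ge\sqrt{2\pi}\,\mu(u)(1-o(1))
\end{equation}
uniformly in $\omega$.

\medskip
\emph{Step 4: the upper bound.}
Let $\Theta=(2c)^{-1}\sup_{|t|\le\delta}\|Y'(t)\|^2$. On $B_\omega$, Lemma \ref{Lem:ridge}(i) and $Y(0)=0$ give, for $(t,y)\in Q_\delta$,
\begin{equation}\label{Eq:ridgebound}
X(t,y)\le f(t)+\langle Y(t),y\rangle-\frac{cu}{2}\|y\|^2\le f(t)+\frac{\Theta t^2}{u}.
\end{equation}
Hence $f+(4\Theta/u)m\in\G(u,\delta)$ by \eqref{Eq:monotone}. If $\ep$ is small, \eqref{Eq:h} also gives $\Theta\le u^2$ and $x+\eta\le2u$ on $B_\omega$.

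Condition on $\Theta=\theta\le u^2$, which does not change the law of $f$, and put $a=4\theta/u\le4u$. By \eqref{Eq:regression}, adding $am$ to $f$ amounts to increasing $s=x+\eta$ by $a$, with $x$ and $\tilde f$ fixed. This does not decrease the weight $\eta^+$. For $s\le2u$, the ratio of the $N(0,\sigma^2)$ densities at $s$ and at $s+a$ is
\[
\exp\{a(2s+a)/(2\sigma^2)\}\le e^{16\theta/\sigma^2}.
\]
Changing variables from $s$ to $s+a$, and then averaging over $\Theta$, we obtain
\begin{equation}\label{Eq:upper}
\E_\omega\{\eta^+;B_\omega\}\le\sqrt{2\pi}\,\mu(u)\ \E_\omega e^{16\Theta/\sigma^2}.
\end{equation}
Let $W_\delta$ be the supremum of $\|Y'(t)-Y'(0)\|$ over $|t|\le\delta$ and all $\omega\in SM$. This is a continuous seminorm of $X$, and it decreases to $0$ as $\delta\to0$ because $X\in C^2(M)$. Since $Y'(0)=0$ under the conditioning, Jensen's inequality gives
\[
\E_\omega e^{16\Theta/\sigma^2}\le\E\exp\{8W_\delta^2/(c\sigma^2)\}.
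\]
By Fernique's theorem, the right side is finite for small $\delta$. By dominated convergence, it tends to $1$ as $\delta\to0$.

\medskip
Insert \eqref{Eq:numerator}, \eqref{Eq:lower} and \eqref{Eq:upper} into \eqref{Eq:KR}, and use \eqref{Eq:step1}. Letting $u\to\infty$, then $\ep\to0$, and then $\delta\to0$, we find
\[
\frac{\Err_M(u)}{u^{2N-2}\mu(u)}\longrightarrow\frac1{2(2\pi)^{N-1}}\left(\frac4{\sigma^4}\right)^{N-1}\int_{SM}(\det S_v)^{3/2}\,d\omega=\J(M).
\]
The last assertion follows from Lemma \ref{Lem:mu}.
\end{proof}

The theorem distinguishes surfaces that have the same Euler characteristic approximation.

\begin{corollary}\label{Cor:surface}
Let $M_0$ and $M_1$ be connected closed surfaces with the same area and the same Euler characteristic. Let $X_0$ and $X_1$ be fields on them that satisfy the conditions of Theorem \ref{Thm:main} with the same function $k$. If $M_0$ has constant curvature and $M_1$ does not, then for all large $u$,
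\[
\P\Big\{\sup_{p\in M_1}X_1(p)\ge u\Big\}<\P\Big\{\sup_{p\in M_0}X_0(p)\ge u\Big\}.
\]
\end{corollary}

\begin{proof}
The two expected Euler characteristics coincide by \cite[Theorem 2.1]{Cheng}. With a common choice of $\delta_0$, so do the two functions $\mu$. If $\varkappa_i$ is the Gauss curvature of $M_i$, then
\[
\J(M_i)=\frac{2}{\sigma^4}\int_{M_i}\Big(\frac{\lambda-\varkappa_i}{3}\Big)^{3/2}d{\rm Vol}.
\]
By the Gauss--Bonnet theorem, $\varkappa_0$ and $\varkappa_1$ have the same mean. Jensen's inequality now gives $\J(M_1)>\J(M_0)$.
\end{proof}

\begin{remark}
We add some consequences and examples.
\begin{itemize}
\item Under the conditions of Theorem \ref{Thm:main}, the supremum of the admissible constants $\alpha_0$ in \cite[Theorem 2.3]{Cheng}, for $D=M$, is $1/(2\lambda-2)$.

\item If $M$ has constant sectional curvature $\varkappa$ in the normalized metric, as for a sphere, then
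\[
\J(M)=\frac{|\S^{N-1}|}{2}\left(\frac{2}{\pi\sigma^4}\Big(\frac{\lambda-\varkappa}{3}\Big)^{3/2}\right)^{N-1}{\rm Vol}(M),
\]
where $|\S^{N-1}|$ is the area of the unit sphere in $\R^N$.

\item The conditions can also be met with variable curvature, so Corollary \ref{Cor:surface} is not vacuous. Let $k$ be the normalized product of a Mat\'ern covariance of smoothness $5/2$ and the self-convolution of a smooth, radially nonincreasing bump function on $\R^N$. Then $k$ is nonincreasing, has compact support, and is of the form $k_1(t^2)+|t|^5k_2(t^2)$ with $k_1,k_2$ smooth. Its Fourier transform is comparable to $(1+\|\xi\|)^{-N-5}$. On a large flat torus, the quadratic form with kernel $k(d_M(p,q))$ is therefore equivalent to the squared Sobolev norm of order $-(N+5)/2$. For metrics close to the flat one in $C^\infty$, this kernel defines a pseudodifferential operator of order $-N-5$ that depends continuously on the metric. The equivalence thus persists, and the resulting field satisfies ({\bf H}1)--({\bf H}3).
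\end{itemize}
\end{remark}

\section{Explicit Asymptotics under a Condition of Pickands' Type}
\label{Sec:explicit}

\subsection{Closed Manifolds}

To evaluate $\mu(u)$, we impose on $f''$ the kind of local condition that is imposed on the field itself in the non-smooth case \cite[Section 3]{Cheng}.
\begin{itemize}
\item[({\bf H}4).] The function $\lambda-k^{(4)}(t)$ is regularly varying at $0$ with index $\alpha\in(0,2]$.
\end{itemize}
By Krein's extension theorem, $k$ agrees near $0$ with the Fourier transform of a symmetric probability measure on $\R$. The sixth moment of this measure is
\[
\lambda_6=\lim_{t\to0}2(\lambda-k^{(4)}(t))/t^2\in(0,\infty].
\]
The Cauchy--Schwarz inequality gives $\lambda_6\ge\lambda^2$, with equality only if $k=k_0$ near $0$. Thus $\lambda_6>\lambda^2$. If $\lambda_6<\infty$, then ({\bf H}4) holds with $\alpha=2$. Since $1+k''(t)\sim\lambda t^2/2$, we have
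\begin{equation}\label{Eq:V}
V(t):=-\lambda k''(t)-k^{(4)}(t)\sim(1-\lambda^2/\lambda_6)\,(\lambda-k^{(4)}(t))\qquad\text{as }t\to0 .
\end{equation}
So $V$ is regularly varying with index $\alpha$, and $t^2=O(V(t))$. Choose a positive function $\tau=\tau(u)\to0$ with $u^2V(\tau)\to\sigma^4$, and put
\[
\bar\mu(u)=(2\pi)^{-3/2}\sigma^5\,\tau^2u^{-3}e^{-\Lambda u^2/2}.
\]

Let $\{Z(t),t\in\R\}$ be the two-sided Pickands process, that is, the continuous Gaussian process with
\[
\E Z(t)=-|t|^\alpha,\qquad{\rm Cov}(Z(s),Z(t))=|s|^\alpha+|t|^\alpha-|s-t|^\alpha .
\]
For $b>0$, let $\Xi_b(t)=\int_0^t(t-s)(b+Z(s))\,ds$. This function is positive for small $t\ne0$ and tends to $-\infty$ as $|t|\to\infty$. Let $T_-<0<T_+$ be its nearest zeros on the two sides of the origin, and define
\[
\Delta_b=\min\Big\{\max_{[T_-,0]}\Xi_b,\ \max_{[0,T_+]}\Xi_b\Big\},\qquad
\kappa_\alpha=\int_0^\infty be^{-b}\,\E\Delta_b\,db .
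\]
Clearly $\kappa_\alpha>0$. The bound \eqref{Eq:theta} in the next lemma will be needed for polytopes.

\begin{lemma}\label{Lem:onedim}
Under $({\bf H}1)$--$({\bf H}4)$, we have $\kappa_\alpha<\infty$ and $\mu(u)\sim\kappa_\alpha\bar\mu(u)$. Moreover, for all small $\delta$, all large $u$ and all $\theta\ge0$,
\begin{equation}\label{Eq:theta}
\mu_\theta(u):=\frac{\E_0\{\eta^+;\ f+\theta t^2/u\in\G(u,\delta),\ x\ge u/2\}}{\sqrt{2\pi}}\le K(1+\theta)^{2+8/\alpha}e^{\Lambda\delta^2\theta}\,\bar\mu(u).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{Lem:mu}, $\mu(u)\sim\mu_0(u)$. In \eqref{Eq:regression}, substitute $x=u-\sigma^2\tau^2a/u$ and $\eta=\sigma^2b/u$. For $|t|\le\delta/\tau$, put
\[
\Xi^u(t)=\frac{u}{\sigma^2\tau^2}\big(f(\tau t)-x\big),\qquad V_u(t)=\frac{u^2V(\tau t)}{\sigma^4},\qquad Z_u(t)=\frac{u\tilde f''(\tau t)}{\sigma^2}.
\]
Both $\Xi^u$ and its derivative vanish at $0$. Since $(k+m)''=-V/\sigma^2$,
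\begin{equation}\label{Eq:Xi}
(\Xi^u)''(t)=b\,m''(\tau t)-\frac xuV_u(t)+Z_u(t).
\end{equation}
The change of variables gives
\begin{equation}\label{Eq:integral}
\frac{\mu_\theta(u)}{\bar\mu(u)}=\int_0^\infty\!\!\int_0^\infty b\,e^{-\Phi_u(a,b)}\,{\bf 1}_{\{x\ge u/2\}}\,\P\Big\{\Xi^u+\frac{\theta t^2}{\sigma^2}\in\G(a,\delta/\tau)\Big\}\,da\,db,
\end{equation}
where $\Phi_u=x^2/2+(x+\eta)^2/(2\sigma^2)-\Lambda u^2/2$. Expanding this quadratic about $(x,\eta)=(u,0)$ shows that
\begin{equation}\label{Eq:Phi}
\Phi_u(a,b)\ge b-\lambda\tau^2a,\qquad\Phi_u(a,b)\to b\quad\text{as }u\to\infty .
\end{equation}

\emph{Pointwise limit.} We have $\tilde f''(0)=0$. The variance of $\tilde f''(t)-\tilde f''(s)$ is
\[
2(\lambda-k^{(4)}(t-s))-(k'''(t)-k'''(s))^2-(k''(t)-k''(s))^2-\sigma^2(m''(t)-m''(s))^2 .
\]
At $(\tau s,\tau t)$, the first two terms add up to $2V(\tau(t-s))+o(\tau^2)$, and the last two are $O(V(\tau)^2)$. Hence
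\begin{equation}\label{Eq:incr}
\E(Z_u(t)-Z_u(s))^2\to2|t-s|^\alpha,\qquad \E(Z_u(t)-Z_u(s))^2\le KV_u(t-s),
\end{equation}
the inequality being a consequence of \eqref{Eq:V} for small $\delta$. Potter's bounds for regularly varying functions give
\begin{equation}\label{Eq:Potter}
K^{-1}(t/s)^{\alpha/2}\le V_u(t)/V_u(s)\le K(t/s)^3,\qquad0<s\le t\le4\delta/\tau .
\end{equation}
Thus the Gaussian processes $Z_u$ are tight on compact intervals. By \eqref{Eq:Xi}, $\Xi^u\to\Xi_b$ in law in $C^2([-T,T])$ for every $T$.

By Bulinskaya's lemma \cite{AW09}, the zeros $T_\pm$ of $\Xi_b$ are almost surely simple. For fixed $b$ and all but countably many $a$, neither maximum in the definition of $\Delta_b$ equals $a$, almost surely. Since $\Xi_b''(0)=b>0$, a small $C^2$ perturbation on $[T_--1,T_++1]$ that preserves the value and the derivative at $0$ then does not change whether the path reaches $a$ on both sides before becoming negative. So for $\theta=0$, the probability in \eqref{Eq:integral} tends to $\P\{\Delta_b>a\}$ for almost all $(a,b)$.

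\emph{Domination.} Let $U=\sup_{|t|\le\delta/\tau}(Z_u(t)-V_u(t)/4)\ge0$. For $1\le T\le\delta/\tau$, \eqref{Eq:incr}, \eqref{Eq:Potter} and Dudley's bound show that $Z_u$ has variance at most $KV_u(T)$ on $[-T,T]$, and expected supremum at most $K\sqrt{V_u(T)}$. On $T/2\le|t|\le T$ we have $V_u(t)\ge V_u(T)/K$. By the Borell--TIS inequality, the probability that $Z_u-V_u/4$ exceeds $y\ge0$ on this set is at most
\[
K\exp\Big\{-\frac{(y+V_u(T))^2}{KV_u(T)}\Big\}\le K\exp\Big\{-\frac{2y+V_u(T)}{K}\Big\}.
\]
We sum over dyadic blocks, using $V_u(T)\ge T^{\alpha/2}/K$, and apply the same inequality to $Z_u$ on $[-1,1]$. This gives
\begin{equation}\label{Eq:U}
\P\{U>y\}\le Ke^{-y/K},
\end{equation}
uniformly in large $u$. The bound remains valid when $\delta$ is decreased.

Take $\delta$ so small that $m''\le2$ on $[-\delta,\delta]$, and put $L=2b+U+2\theta/\sigma^2$. If $x\ge u/2$, then by \eqref{Eq:Xi} the second derivative of $\Xi^u+\theta t^2/\sigma^2$ is at most $L-V_u/4$. Suppose that this function reaches $a$ on $[-\delta/\tau,\delta/\tau]$. The bounds $V_u\ge0$ and $V_u(t)\ge(|t|^{\alpha/2}-1)/K$ then give, respectively,
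\[
\tau^2a\le\delta^2L/2,\qquad 1+a\le K(1+L)^{1+4/\alpha}.
\]
By \eqref{Eq:Phi} and \eqref{Eq:U}, for small $\delta$ the integrand in \eqref{Eq:integral} is at most
\[
\frac{Kbe^{-b}}{(1+a)^2}\,\E\big\{(1+L)^{2+8/\alpha}e^{\lambda\delta^2L/2}\big\}\le K(1+\theta)^{2+8/\alpha}e^{\Lambda\delta^2\theta}\,\frac{e^{-b/2}}{(1+a)^2}.
\]
This proves \eqref{Eq:theta}. Dominated convergence now gives $\mu_0(u)/\bar\mu(u)\to\kappa_\alpha<\infty$.
\end{proof}

\begin{theorem}\label{Thm:explicit}
Assume the conditions of Theorem \ref{Thm:main} and $({\bf H}4)$. Then, as $u\to\infty$,
\begin{equation}\label{Eq:explicit}
\Err_M(u)\sim\frac{\kappa_\alpha(\lambda-1)^{5/2}}{(2\pi)^{3/2}}\,\J(M)\,\tau(u)^2\,u^{2N-5}\exp\Big\{-\frac{\lambda u^2}{2(\lambda-1)}\Big\}.
\end{equation}
Moreover, $\kappa_2=3\sqrt3/2$. In particular, if $\lambda_6<\infty$, then
\begin{equation}\label{Eq:explicit6}
\Err_M(u)\sim\frac{3\sqrt3\,(\lambda-1)^{9/2}}{(2\pi)^{3/2}(\lambda_6-\lambda^2)}\,\J(M)\,u^{2N-7}\exp\Big\{-\frac{\lambda u^2}{2(\lambda-1)}\Big\}.
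\end{equation}
\end{theorem}

\begin{proof}
Theorem \ref{Thm:main} and Lemma \ref{Lem:onedim} give \eqref{Eq:explicit}. If $\lambda_6<\infty$, then $\tau^2\sim2\sigma^4/((\lambda_6-\lambda^2)u^2)$ by \eqref{Eq:V}. It remains to compute $\kappa_2$.

For $\alpha=2$ we have $Z(t)=\sqrt2\,\xi t-t^2$ with $\xi$ standard normal. Hence $\Xi_b'(t)=\frac13t(t+s_1)(s_2-t)$, where $s_1,s_2>0$ are determined by $b=s_1s_2/3$ and $\xi=\sqrt2(s_2-s_1)/3$. For $s_1\le s_2$,
\[
\Delta_b=\Xi_b(-s_1)=\frac{s_1^3(s_1+2s_2)}{36},\qquad b+\frac{\xi^2}2=\frac{s_1^2+s_1s_2+s_2^2}{9},
\]
and $db\,d\xi=\frac{\sqrt2}9(s_1+s_2)\,ds_1ds_2$. By symmetry,
\[
\kappa_2=\frac1{486\sqrt\pi}\iint_{0<s_1<s_2}s_1^4s_2(s_1+s_2)(s_1+2s_2)\,e^{-(s_1^2+s_1s_2+s_2^2)/9}\,ds_1ds_2 .
\]
Put $s_2=ws_1$, integrate over $s_1$, and substitute $z=1+w+w^2$. This gives
\[
\kappa_2=\frac1{486\sqrt\pi}\cdot\frac{105\sqrt\pi\cdot3^9}{32}\int_3^\infty(z-1)z^{-9/2}dz
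=\frac{105\cdot3^9}{486\cdot32}\cdot\frac{32}{35}\,3^{-7/2}=\frac{3\sqrt3}2 . \qedhere
\]
\end{proof}

\subsection{Convex Polytopes in Euclidean Space}

We now show that the faces of a polytope do not contribute to the leading term of the error. For a compact set $D\subset\R^N$, the analogue of \eqref{Eq:J} is
\[
\J(D)=\frac{|\S^{N-1}|}{2}\left(\frac{2}{\pi\sigma^4}\Big(\frac{\lambda}{3}\Big)^{3/2}\right)^{N-1}{\rm Vol}(D).
\]

\begin{theorem}\label{Thm:polytope}
Let $X$ be a centered Gaussian field on $\R^N$, $N\ge2$, satisfying \eqref{Eq:isotropy}, \eqref{Eq:normal} and $({\bf H}1)$--$({\bf H}4)$, with $({\bf H}3)(b)$ holding for all $t>\pi/\sqrt\lambda$. Let $D$ be a compact convex polytope with nonempty interior. Then \eqref{Eq:explicit} holds with $M$ replaced by $D$, and so does \eqref{Eq:explicit6} if $\lambda_6<\infty$.
\end{theorem}

\begin{proof}
Take $\delta_0=1$ and $\omega\in D\times\S^{N-1}$, and use the $C^2$ norm on a closed ball containing the $2$-neighborhood of $D$. Superlevel sets and passes are taken relative to $D$. A point $p\in D$ is now called critical for $F$ if
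\begin{equation}\label{Eq:outward}
\langle\nabla F(p),q-p\rangle\le0\qquad\text{for all }q\in D.
\end{equation}
Such a point is a critical point of the restriction of $F$ to the open face containing it.

\emph{The lemmas of Section \ref{Sec:closed}.} Lemmas \ref{Lem:cov} and \ref{Lem:extremal} hold in $\R^N$ with the same proofs. So does Lemma \ref{Lem:structure}: part (i) used only the signs of the derivative at the two ends of a segment, which \eqref{Eq:outward} supplies, and in part (ii) the set $B_n\cap D$ is connected.

In Lemma \ref{Lem:ridge}, define $F^*(t)$ as the maximum of $F$ over the slice of $D\cap Q_\delta$ at $t$. These slices are convex, and they vary continuously over the interval on which they are nonempty. The proof is then unchanged, except for the claim that $z=r(t_0)$ is critical. Since $z$ is interior to $Q_\delta$ and maximizes $F$ on its slice, there is a multiplier $\beta$ such that $\langle\nabla F(z)-\beta v,q-z\rangle\le0$ for all $q\in D$. Taylor's formula and $\partial_y^2F\le-cI$ give
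\[
F^*(t)\le F^*(t_0)+\beta(t-t_0)+K(t-t_0)^2 .
\]
As $t_0$ is an interior local minimum of $F^*$, we get $\beta=0$, which is \eqref{Eq:outward}. The inclusions \eqref{Eq:nested} hold on the whole ball, so Lemmas \ref{Lem:mu} and \ref{Lem:onedim} also remain valid.

\emph{Counting passes.} Almost surely $X$ is a Morse function on the stratified set $D$, and $\chi(A_u(X,D))$ is a signed count of the points \eqref{Eq:outward} with value at least $u$ \cite[Sections 9.3 and 11.3]{AT07}. Step 1 of the proof of Theorem \ref{Thm:main}, with the Kac--Rice formula applied on each face, therefore gives \eqref{Eq:step1} for $D$.

For passes in the interior of $D$, Steps 2 and 4 apply at every point, and Step 3 applies at points farther than $2\delta$ from the boundary. In the same iterated limit as before, interior passes contribute $\J(D)u^{2N-2}\mu(u)(1+o(1))$.

\emph{Passes on the boundary.} At a point satisfying \eqref{Eq:outward}, the gradient of $X$ almost surely lies in the relative interior of the normal cone. If the point is a vertex, or if the Hessian along its face is negative definite, it is then a strict local maximum on $D$ and not a pass. So a boundary pass $p$ lies in an open face of dimension $j$, $1\le j<N$, and the Hessian along that face has largest eigenvalue $\eta\ge0$. Let $v$ be a corresponding unit eigenvector.

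Apply Step 2 within this face. The conditioning is now on $f'(0)=0$ and on the vanishing of the components of $Y(0)$ and $Y'(0)$ tangent to the face. Under it, $f$ and $Y$ are still independent. If $X/u\in\Omega_n$, then Lemma \ref{Lem:structure}(ii) gives $\|X/u-h_{(p,v)}\|_{C^2}<\ep$. Hence $x\ge u/2$, and the Kac--Rice weight is at most $K\eta^+u^{2j-2}$.

By \eqref{Eq:outward}, $\langle Y(0),y\rangle\le0$ for $(t,y)\in D$. Thus $\langle Y(t),y\rangle\le\langle Y(t)-Y(0),y\rangle$, and \eqref{Eq:ridgebound} holds on $D\cap Q_\delta$ with the same definition of $\Theta$. Consequently $f+\Theta t^2/u\in\G(u,\delta)$. By independence, \eqref{Eq:theta}, Jensen's inequality and $\Theta\le K\|X\|_{C^2}^2$, the face contributes at most
\[
Ku^{2j-2}\bar\mu(u)\ \E\Big\{(1+\|X\|_{C^2}^2)^{2+8/\alpha}\exp\big(K\delta^2\|X\|_{C^2}^2\big)\Big\}.
\]
The constant in the exponent does not depend on $\delta$, so the expectation is finite for small $\delta$ by Fernique's theorem. Since $j<N$, this contribution is $o(u^{2N-2}\mu(u))$. Hence $\Err_D(u)\sim\J(D)u^{2N-2}\mu(u)$, and Lemma \ref{Lem:onedim} completes the proof.
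\end{proof}

\begin{remark}
We compare these formulas with earlier ones and give two examples.
\begin{itemize}
\item If we put $N=1$ in \eqref{Eq:explicit6} and read $\J$ as the length, we recover the form of Piterbarg's result for an interval \cite{Piterbarg81,ABW02}.

\item By formula (41) of \cite{AW08}, the upper bound given by the direct method exceeds the expected Euler characteristic by a term of order $u^{2N-5}e^{-\Lambda u^2/2}$. The error in \eqref{Eq:explicit} is smaller by a factor of order $\tau^2$. The reason is that a saddle point and a secondary maximum cancel in the Euler characteristic unless the level $u$ lies between their heights.

\item Consider a Mat\'ern field of smoothness $\nu>2$ on a polytope, or its restriction to a sphere. The error has exact order $e^{-\Lambda u^2/2}$ times $u^{2N-5-2/(\nu-2)}$ if $2<\nu<3$, times $u^{2N-7}/\log u$ if $\nu=3$, and times $u^{2N-7}$ if $\nu>3$.

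\item For $k(t)=e^{-t^2/2}$ we have $\lambda=3$ and $\lambda_6=15$. On a convex polygon $D\subset\R^2$,
\[
\Err_D(u)\sim2\sqrt3\,\pi^{-3/2}\,{\rm Area}(D)\,u^{-3}e^{-3u^2/4}.
\]
\end{itemize}
\end{remark}

We have not treated covariances that violate ({\bf H}3), for which well separated peaks can compete with a split peak. Nor have we treated domains with curved boundary, or the Mat\'ern field with $\nu=2$, for which $\lambda=\infty$.

\begin{small}
\begin{thebibliography}{99}

\bibitem{AT07} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, New York, 2007.

\bibitem{ABW02} J.-M. Aza\"is, J.-M. Bardet and M. Wschebor. On the tails of the distribution of the maximum of a smooth stationary Gaussian process. \emph{ESAIM Probab. Stat.} 6 (2002), 177--184.

\bibitem{AW08} J.-M. Aza\"is and M. Wschebor. A general expression for the distribution of the maximum of a Gaussian field and the approximation of the tail. \emph{Stochastic Process. Appl.} 118 (2008), 1190--1218. Numbering as in arXiv:math/0607041.

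\bibitem{AW09} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, Hoboken, 2009.

\bibitem{Bogachev} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, Providence, 1998.

\bibitem{Cheng} D. Cheng. Excursion probabilities of isotropic and locally isotropic Gaussian random fields on manifolds. arXiv:1504.08047, 2015.

\bibitem{CX} D. Cheng and Y. Xiao. Excursion probability of Gaussian random fields on sphere. \emph{Bernoulli} 22 (2016), 1113--1130.

\bibitem{ONeill} B. O'Neill. Isotropic and K\"ahler immersions. \emph{Canad. J. Math.} 17 (1965), 907--915.

\bibitem{Pickands69} J. Pickands III. Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145 (1969), 51--73.

\bibitem{Piterbarg81} V.~I. Piterbarg. Comparison of distribution functions of maxima of Gaussian processes. \emph{Theory Probab. Appl.} 26 (1981), 687--705.

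\bibitem{TK02} A. Takemura and S. Kuriki. On the equivalence of the tube and Euler characteristic methods for the distribution of the maximum of Gaussian fields over piecewise smooth domains. \emph{Ann. Appl. Probab.} 12 (2002), 768--796.

\bibitem{TTA05} J. Taylor, A. Takemura and R.~J. Adler. Validity of the expected Euler characteristic heuristic. \emph{Ann. Probab.} 33 (2005), 1362--1396.

\end{thebibliography}
\end{small}

\end{document}
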